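# A Short Proof of the 3-Approximation for the Priority Facility Location Problem with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Han, Shuai, and Wang proved that the Priority Facility Location Problem with Outliers (PFLPO), with metric connection costs and non-negative opening costs, has a 3-approximation algorithm. We give a simpler, self-contained proof. Our algorithm raises client prices in a single run with one kind of event. It guesses no facility, and its analysis needs no linear program and no separate bounds for opening and connection costs. The output costs at most twice the opening cost plus three times the connection cost of any feasible solution. A smaller ratio is known through a longer argument, so our contribution is the proof and not the ratio.

**Key words:** priority facility location; outliers; primal-dual; approximation algorithm

## 1 Introduction

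The Uncapacitated Facility Location Problem (UFLP) asks for a set of facilities to open and a connection of every client to an open facility, at minimum total opening and connection cost. Throughout, connection costs are metric. A ρ-approximation algorithm runs in polynomial time and returns a feasible solution costing at most ρ times the optimum. Shmoys et al. [1] obtained the first constant ratio for the UFLP. Jain and Vazirani [2] obtained ratio 3 by a primal-dual method, which raises client budgets and then selects facilities with disjoint sets of contributors.

In the Facility Location Problem with Outliers (FLPO), up to $q$ clients may stay unconnected. Charikar et al. [3] extended the primal-dual 3-approximation to this problem, and Jain et al. [4] reached ratio 2. Both algorithms begin by guessing the most expensive facility of an optimal solution.

In the Priority Facility Location Problem (PFLP), introduced by Ravi and Sinha [5], facilities and clients have levels, and a client can use only a facility of at least its own level. Mahdian [6] gave a primal-dual 3-approximation for it.

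The PFLPO has both outliers and levels. Luo et al. [7] introduced it and proved ratio 3 by combining [3] and [6]. Their proof guesses a facility and modifies the instance, runs a dual ascent with three kinds of events, and then repairs the number of outliers. It splits each budget into an opening part and a connection part, and bounds the two costs separately. Luo [8] recently obtained a ratio below 1.853 by guessing two facilities and adding greedy augmentation. A bound like ours can be extracted from the initial solution of [8] without augmentation. That argument dispenses with the linear program, but it retains the guessing, the separate opening and connection events, and the split budgets.

We prove the theorem of [7] without these components, by making three changes.

- **No guessing.** A facility that would complete the required number of clients is used to record a candidate solution and is then removed. The analysis looks at the first optimal facility to be removed. Every stored facility is fully paid for, so the selection step has no exceptional facility.
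- **One event.** Prices rise until some facility prevents a further increase. The same facility may do so several times, so we need neither temporarily opened facilities nor separate connection events.
- **One charge.** Prices are compared with tripled distances. The prices of the stored clients then pay directly for the whole cost of serving them, and need not be split.

The ingredients have precedents. The price increase and the three-edge detour are due to Jain and Vazirani [2], and selection by level is the priority version of their method [6, 7]. Recording a candidate and then removing the facility adapts Mestre's technique for partial vertex cover [9]. Tripling distances amounts to scaling opening costs, as in Charikar and Guha [10] and in [8]. Comparing the smallest prices directly with the clients of an optimal solution appears in [8] and in Jiang [11]. Our contribution is to combine these ideas into a shorter proof, which relies on none of the cited results.

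Section 2 defines the problem. Section 3 describes the algorithm and analyzes it.

## 2 Preliminary

A PFLPO instance has a set of facility locations, levels $1,\dots,L$, a set of $n$ clients, and an integer $0\le q<n$. Client $j$ has a location and a required level $l_j$. A facility is a pair consisting of a facility location and a level. We denote a facility by a single letter $i$, its level by $s_i$, and its opening cost by $f_i\ge0$. The set of all facilities is $\mathfrak F$. Facility $i$ may serve the clients in
$$E_i:=\{j: l_j\le s_i\}.$$

The connection cost $c_{ij}\ge 0$ is the distance between the locations of $i$ and $j$. All costs are rational. The triangle inequality gives, for all facilities $i,i'$ and clients $j,h$,
$$c_{i'j}\le c_{i'h}+c_{ih}+c_{ij}. \tag{1}$$

Let $k:=n-q\ge1$. A feasible solution opens some facilities and connects at least $k$ clients, each to an open facility that may serve it. Its cost is the sum of its opening and connection costs, and OPT is the minimum cost. A feasible solution exists, because a facility of level $L$ may serve every client. The model of [7] also assumes that opening costs are non-decreasing in the level, which we do not need.

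We write $x^+:=\max\{x,0\}$ and $\alpha(S):=\sum_{j\in S}\alpha_j$.

## 3 Approximation Algorithm

### 3.1 Description of the algorithm

Every client $j$ has a price $\alpha_j\ge0$. The clients in a set $P$ are *frozen*, and their prices no longer change. All other clients have a common price $t$, which never decreases. The algorithm also keeps a set $A$ of *available* facilities, and maintains
$$\sum_{j\in E_i}(\alpha_j-3c_{ij})^+\le f_i\qquad\text{for every } i\in A. \tag{2}$$

The *ball* of facility $i$ at the current prices is
$$B_i:=\{j\in E_i: 3c_{ij}\le\alpha_j\}.$$
A facility $i\in A$ *blocks* if its inequality in (2) is an equality and $B_i$ contains an unfrozen client. In that case any increase of $t$ would violate (2).

Algorithm 1 is the main procedure. It stores pairs $(i,B)$, called *stars*, whose balls $B$ together cover $P$. It calls Algorithm 2 to turn these stars into a way of serving $P$.

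---

**Algorithm 1 Raising prices**

**Input:** A PFLPO instance.

**Output:** A feasible solution.

**Step 1:** Set $P:=\varnothing$ and $A:=\mathfrak F$, and set all prices to zero.

**Step 2:** While some $i\in A$ has $E_i\not\subseteq P$, perform the following round. Raise $t$, possibly by zero, until some facility $i\in A$ blocks, and let $B:=B_i$.

- If $|P\cup B|<k$, store the star $(i,B)$ and set $P:=P\cup B$.
- Otherwise, choose $R\subseteq B\setminus P$ with $|R|=k-|P|$. Record the *candidate* that serves $P$ by Algorithm 2, opens $i$ if it is not already open, and connects $R$ to $i$. Remove $i$ from $A$, leaving $P$ unchanged.

**Step 3:** Output the cheapest candidate.

---

**Algorithm 2 Serving the frozen clients**

**Input:** The set $P$ and the stars stored so far.

**Output:** Open facilities and a connection for every client in $P$.

**Step 1:** Scan the stars $(i,B)$ in non-increasing order of $s_i$. Keep a star if its ball is disjoint from the balls of all stars already kept.

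**Step 2:** Open the facilities of the kept stars. Connect each client in $P$ to the nearest open facility that may serve it.

---

Lemma 2 below shows that the last step is always possible. Hence every candidate connects exactly $k$ clients and is feasible. We first check the main loop.

**Lemma 1** Algorithm 1 maintains (2) and runs in polynomial time. It removes from $A$ at least one facility of every feasible solution.

**Proof** Initially (2) holds. At the start of a round, consider any $i\in A$ with $E_i\not\subseteq P$. As a function of $t$, the left side of (2) is continuous, non-decreasing, unbounded, and piecewise linear with at most $n$ breakpoints. We can therefore compute the largest value $t_i$ at which it is at most $f_i$, and $t_i$ is at least the current $t$. At $t_i$ the function equals $f_i$ and has positive slope to the right, so $i$ blocks there. The round raises $t$ to the least $t_i$. This preserves (2), since the left sides for the other available facilities do not depend on $t$.

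Each round freezes a client or removes a facility, so there are at most $n+|\mathfrak F|$ rounds. Each round multiplies a common denominator of the costs and prices by an integer slope of at most $n$. Thus all numbers have polynomial length.

We always have $|P|<k$. When the loop ends, the facilities left in $A$ may serve only clients in $P$. Every feasible solution must therefore open a removed facility. ■

### 3.2 Analysis of the algorithm

**Lemma 2** Whenever it is called, Algorithm 2 serves all clients in $P$ at total opening and connection cost at most $\alpha(P)$.

**Proof** The prices in a stored ball have not changed since it was stored. Hence every stored star $(i,B)$ satisfies
$$f_i+3\sum_{j\in B}c_{ij}=\alpha(B),\qquad\text{and}\qquad 3c_{ij}\le\alpha_j\ \text{ for all } j\in B. \tag{3}$$
The kept balls are disjoint subsets of $P$. By (3), the prices in each kept ball pay for opening its facility and connecting the ball to it.

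It remains to connect each client $j\in P$ outside the kept balls at cost at most $\alpha_j$. Let $(i,B)$ be the star that froze $j$. This star was not kept, so $B$ shares a client $h$ with the ball of a kept star $(i',B')$ that was scanned earlier. Then $s_{i'}\ge s_i\ge l_j$, so $i'$ may serve $j$. Since $h\in B$, client $h$ was frozen no later than $j$, and so $\alpha_h\le\alpha_j$. By (1) and (3),
$$c_{i'j}\le c_{i'h}+c_{ih}+c_{ij}\le\frac{\alpha_h+\alpha_h+\alpha_j}{3}\le\alpha_j. \qquad ■$$

**Theorem 1** Algorithm 1 is a 3-approximation algorithm for the PFLPO. More precisely, for any feasible solution with opening cost $\mathrm{FC}^*$ and connection cost $\mathrm{CC}^*$, the output costs at most $2\,\mathrm{FC}^*+3\,\mathrm{CC}^*$.

**Proof** Let the given solution open the facilities in $O$ and connect each client $j$ of a set $K^*$ to $\sigma(j)\in O$, where $|K^*|\ge k$. By Lemma 1, some facility of $O$ is removed. Consider the first round in which this happens, and let $i\in O$ be the removed facility. Take $P$, $R$, and the prices at the moment when the candidate of this round is recorded.

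Lemma 2 bounds the cost of serving $P$, and $c_{ij}\le\alpha_j$ for every $j\in R$. So the candidate costs at most
$$f_i+\alpha(P\cup R)\le \mathrm{FC}^*+\alpha(P\cup R). \tag{4}$$

Every client outside $P$ has the highest price $t$, so $P\cup R$ consists of $k$ clients of smallest price. Prices are non-negative, so $\alpha(P\cup R)\le\alpha(K^*)$. All facilities of $O$ are still available, and summing (2) over them gives
$$\alpha(P\cup R)\le\alpha(K^*)=\sum_{j\in K^*}\bigl(\alpha_j-3c_{\sigma(j)j}\bigr)+3\,\mathrm{CC}^*\le\mathrm{FC}^*+3\,\mathrm{CC}^*. \tag{5}$$

By (4) and (5), this candidate costs at most $2\,\mathrm{FC}^*+3\,\mathrm{CC}^*$, and the output costs no more. For an optimal solution the bound is at most $3\,\mathrm{OPT}$. The running time is polynomial by Lemma 1. ■
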